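# The selection boundary for diffuse effects in Gaussian function-on-scalar regression with unknown covariance

Claude

*Autonomous unpublished manuscript*

Pre-whitening improves variable selection in function-on-scalar regression, but the covariance must be learned from the same $n$ curves, often on a grid with more than $n$ points. We determine how much can be gained. We assume $p\ge n$ independent standard Gaussian predictors, $\log p=o(n)$, and Gaussian errors with an arbitrary unknown covariance. The grid may be arbitrarily fine. Effects are described by a lower envelope for their truncated Mahalanobis norms. For envelopes that spread the signal thinly over the whitened coordinates, and under a matching bound on the number of active predictors, we find the exact exponent of the minimax number of selection errors. It is the exponent of a Gaussian sequence model whose $k$th coordinate is observed $n-k+1$ times, and a weighted sum of pre-whitened statistics over all truncation levels attains it. When $s$ coefficient functions are $\tau$ times independent copies of the residual process and the grid has at least $n$ points, the boundary for exact selection is
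$$\frac{\tau^2}{1+s\tau^2}=\frac{\sqrt{12}\,(\sqrt{\log p}+\sqrt{\log s})}{n^{3/2}}.$$
In that model, up to logarithmic factors, effects of size $n^{-3/4}$ can be selected, and $n$ curves can identify $n^{3/2}$ active predictors when the effects are large. Neither rate can be improved.

**Keywords:** least concave majorant; minimax Hamming risk; pre-whitening; step-down statistics

## 1 Introduction

When the response in a regression is a curve, the errors at different times are strongly correlated, and whitening them can make a faint effect visible. With a known covariance the gain can be unlimited, for the same reason that functional data can sometimes be classified perfectly (Delaigle & Hall, 2012). In practice the covariance has to be learned from the curves at hand. This article determines how much of the gain then remains for variable selection.

The question comes from Chen et al. (2016), who studied reaching motions after stroke. They pre-whitened the curves with an estimated covariance and applied a group penalty. In their simulations, the iterated version of this method selected about as well as whitening with the true covariance. Their theory keeps the numbers of predictors, grid points and basis functions fixed. It does not say whether an estimated covariance remains adequate on a fine grid, how many coordinates should be whitened, or whether another method could do better.

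We consider the model
$$y_i(t)=\sum_{j=1}^p x_{ij}\beta_j(t)+\epsilon_i(t),\qquad i=1,\dots,n.\tag{1}$$
The $x_{ij}$ are independent $N(0,1)$ variables. The errors are independent copies of a centred Gaussian process, independent of the predictors. The target is $S=\{j:\beta_j\ne0\}$.

Penalized methods for (1) with many predictors were developed by Barber et al. (2017), Fan & Reimherr (2017) and Parodi & Reimherr (2018). They do not whiten, and their guarantees concern effects of norm at least $n^{-1/2}$. Perrot-Dockès et al. (2018) analyse whitening when the precision matrix can be estimated consistently. With white noise, sharp results are available for the multivariate group lasso (Obozinski et al., 2011) and for sequence models (Ingster & Stepanova, 2014; Butucea et al., 2018). Ramesh et al. (2021) show that supports larger than $n$ can be recovered from many independent response coordinates. None of these results gives a selection boundary for an unrestricted covariance on a fine grid.

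The closest work with unknown covariance concerns a single test. Bai & Saranadasa (1996) found the power of Hotelling's test in high dimension. Lopes et al. (2011) applied that test to about $n/2$ random projections, and the scale $n^{-3/4}$ is implicit in their power formula. Li et al. (2020) and Robinson & Latimer (2025) optimize power within families of shrinkage statistics. The preprint arXiv:2612.45183 studies maximin power when principal directions of the covariance are unknown. We borrow step-down statistics from Roy (1958) and the idea of combining them from Mudholkar & Subbaiah (1980). We also borrow the use of the triangular group, which goes back to Stein (see Giri & Kiefer, 1964), and the use of an extremal problem to choose weights (Ermakov, 1991).

Our main contribution is the exact minimax error exponent, over all selection methods, for model (1) with unknown covariance and diffuse effects. It depends on the effects through one number, the energy of a least concave majorant. The grid may be arbitrarily fine, and the number of active predictors may exceed $n$. For effects that resemble residual curves, we show that the unknown covariance costs nothing at first order when the grid has $o(n)$ points, and that grid points beyond the $n$th bring no improvement in the worst case.

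Section 2 gives the method and its optimality. Section 3 computes examples. Section 4 treats effects that resemble residual curves, and Section 5 discusses limitations. All proofs are in the Supporting information at the end of the article.

## 2 Methodology

### 2.1 Signal strength after pre-whitening

Each curve is recorded through $D$ linear measurements in a fixed order, such as grid values or coefficients in a coarse-to-fine basis. Model (1) becomes
$$Y=XB+E.$$
Here $Y$ is $n\times D$ with columns $y_k$, $X$ is $n\times p$ with columns $x_j$, and $B$ has rows $\beta_j^T$. The rows of $E$ are $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. Put
$$d=\min(n,D),\qquad n_k=n-k+1.$$
For a vector or a square matrix, $[m]$ denotes the restriction to the first $m$ coordinates. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

Predictor $j$ must be distinguished from everything else in the curve, which has covariance $\Sigma_j=\Sigma+\sum_{l\ne j}\beta_l\beta_l^T$. We call
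$$M_j(m)=\beta_j[m]^T\,\Sigma_j[m]^{-1}\beta_j[m]$$
its *profile*. This is the squared length of the first $m$ coordinates of $\beta_j$ after Cholesky whitening with $\Sigma_j$.

An *envelope* is a function $F:\{1,\dots,d\}\to[0,\infty)$. Let $\mathcal P(s,F)$ be the set of pairs $(B,\Sigma)$ with $|S|\le s$ and $M_j(m)\ge F(m)$ for all $j\in S$ and $m\le d$. The minimax number of selection errors is
$$\mathcal R(s,F)=\inf_{\hat S}\ \sup_{\mathcal P(s,F)}E\,|\hat S\,\triangle\, S|.$$
We say that *exact selection* is possible if this risk tends to zero.

Put $t_m=\sum_{k\le m}n_k^{-2}$, with $t_0=0$. Let $\hat F$ be the least nondecreasing concave function on $[0,t_d]$ with $\hat F(0)=0$ and $\hat F(t_m)\ge F(m)$ for all $m$. Let $c_k$ be its slope on $[t_{k-1},t_k]$, and define
$$\pi_k=\frac{c_k}{n_k^2},\qquad \pi_*=\max_k\pi_k,\qquad \mu^2=\frac12\int_0^{t_d}\hat F'(t)^2\,dt=\frac12\sum_{k\le d}n_k^2\pi_k^2.\tag{2}$$
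The $c_k$ are nonincreasing, and $\sum_{k\le m}\pi_k\ge F(m)$. Set $c_{d+1}=0$. The majorant touches $F$ wherever $c_m>c_{m+1}$, so summation by parts gives
$$\sum_{m\le d}(c_m-c_{m+1})F(m)=\sum_{k\le d}c_k\pi_k=2\mu^2.\tag{3}$$

### 2.2 Selection for models with correlated errors

Let $P_k$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $y_1,\dots,y_{k-1}$, and put $W_{jk}=|P_kx_j|^2$. For $k\le d$ with $k<n$, define
$$U_{jk}=\Big(n_k-\frac32\Big)\Big\{\log\frac{W_{jk}}{W_{j,k+1}}-\psi\Big(\frac{n_k}2\Big)+\psi\Big(\frac{n_k-1}2\Big)\Big\},$$
where $\psi$ is the digamma function. If $d=n$, put $U_{jn}=0$. All these statistics follow from one QR decomposition of the first $d$ columns of $Y$.

For a nonzero weight vector $a\in[0,\infty)^d$, let $T_j(a)=\sum_ka_kU_{jk}$. Given a finite family $\mathcal A$ of weight vectors and a level $\xi>0$, we select
$$\hat S=\big\{j:\ T_j(a)>2|a|\sqrt\xi+2|a|_\infty\xi\ \text{ for some }a\in\mathcal A\big\}.\tag{4}$$
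The rule is unchanged if a weight vector is rescaled. For every $B$, $\Sigma$ and sample size,
$$E\,|\hat S\setminus S|\le p\,|\mathcal A|\,e^{-\xi}.\tag{5}$$

The weights matched to $F$ are $a_k=n_k\pi_k$. To interpret them, note that $\Lambda_j(m)=W_{j,m+1}/W_{j1}$ is Wilks' ratio: it compares the determinants of the residual covariances of the first $m$ coordinates, estimated with and without predictor $j$. Apart from centring and degrees-of-freedom corrections,
$$T_j(a)=-\sum_m(c_m-c_{m+1})\log\Lambda_j(m).$$
The method therefore adds the pre-whitened evidence over truncation levels instead of choosing one level.

### 2.3 Minimax properties of the selection rule

All quantities may depend on $n$, and $n\to\infty$. We use the following conditions.

1. $p\ge n$ and $s=p^{\zeta+o(1)}$ for a constant $\zeta\in[0,1)$.
2. $\mu^2=(2r+o(1))\log p$ for a constant $r>0$.
3. $n\pi_*\to0$.
4. $\limsup s\pi_*<1$.

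Condition 2 fixes the scale of the problem. Condition 3 is what we mean by *diffuse* effects. Together they imply that $\log p=o(n)$ and that $\pi$ is spread over many more than $\log p$ coordinates. Condition 3 restricts only the envelope; the actual effects may be arbitrarily large. Condition 4 is needed only for the lower bound.

Define
$$\phi(\zeta,r)=\zeta-\frac{(r-1+\zeta)_+^2}{4r}.$$
This exponent is familiar from scalar problems (Ji & Jin, 2012). The new content is the quantity $\mu$ that enters it.

**Theorem 1 (Selection boundary).** *Under Conditions 1–4,*
$$\mathcal R(s,F)=p^{\phi(\zeta,r)+o(1)},$$
*and $\mathcal R(s,F)=(1+o(1))s$ if $r<1-\zeta$. The exponent is attained by (4) with the single weight vector $a_k=n_k\pi_k$ and $\xi=\{1-\phi(\zeta,r)\}\log p$. In particular:*

1. *If $\sqrt r>1+\sqrt\zeta$, exact selection is possible. The level $\xi=\log(p\log p)$ also achieves it.*
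2. *If $\sqrt r<1+\sqrt\zeta$, then $\liminf\mathcal R(s,F)\ge1$.*

The factor $n_k$ in (2) is the price of the unknown covariance. Whitening the $k$th coordinate uses $k-1$ degrees of freedom, and the lower bound shows that no method can recover them.

### 2.4 Adaptive algorithm for an unknown envelope

By (5), a family of $p^{o(1)}$ weight vectors costs nothing in the exponent. For very large $p$, one such family covers all envelopes.

Put $\varepsilon_n=\log n/\sqrt{\log p}$, and let $I$ be the least integer with $(1+\varepsilon_n)^{-I}\le n^{-2}$. Let $\mathcal A_*$ consist of the vectors $(q_k/n_k)_{k\le d}$, where $q$ is nonincreasing with values in $\{(1+\varepsilon_n)^{-i}:0\le i\le I\}$.

**Theorem 2 (Adaptation).** *Suppose that $(\log n)^2=o(\log p)$. Then $|\mathcal A_*|=p^{o(1)}$. The rule (4) with $\mathcal A_*$ and $\xi=\log(p|\mathcal A_*|\log p)$ achieves exact selection over $\mathcal P(s,F)$ for every $(s,F)$ that satisfies Conditions 1–3 with $\sqrt r>1+\sqrt\zeta$.*

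This rule depends only on $n$, $p$ and $D$.

## 3 Examples

*A single truncation level.* Let $F(m)=\Delta\,\mathbf 1\{m\ge K\}$, with $K/n$ tending to a limit in $(0,1)$. The majorant is linear up to $t_K$ and constant afterwards, so
$$\mu^2=\frac{\Delta^2}{2t_K}\sim\frac{\Delta^2\,n(n-K)}{2K}.$$
The optimal statistic is essentially Wilks' statistic for the first $K$ coordinates, and $\mu$ is the drift in the power formula of Bai & Saranadasa (1996).

*Signal at every resolution.* Let $F(m)=\pi m$ for a number $\pi>0$. The slopes $c_k=n_k^2\pi$ already decrease, so $\pi_k=\pi$, the weights are $a_k\propto n_k$, and
$$\mu^2\sim\frac{\pi^2}6\,\{n^3-(n-d)^3\}.\tag{6}$$
If $s$ predictors satisfy this envelope, then $s\pi\le1+\pi$, because their squared correlations with the first coordinate sum to at most one. Condition 4 therefore covers essentially the whole feasible range.

Suppose that $D\ge n$. Using only the constraint at level $K$ gives $\mu^2\sim\pi^2nK(n-K)/2$. Its maximum is $\pi^2n^3/8$, at $K=n/2$. The best single truncation level thus retains three quarters of the optimal value $\pi^2n^3/6$.

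## 4 Application

In the simulations of Chen et al. (2016), the coefficient functions and the residual covariance are both derived from observed reaching motions. A simple model for effects that resemble residual curves is
$$\beta_j\sim N(0,\tau^2\Sigma)\quad\text{independently for }j\in S,\tag{7}$$
independently of $X$ and $E$. This is also the conjugate slab of Bayesian multivariate selection (Brown et al., 1998). The model does not depend on the basis or on the order of the measurements.

Let $\mathcal R_\tau$ be the infimum over selectors of the supremum, over $|S|\le s$ and all $\Sigma$, of the expected number of errors under (7). Put
$$\pi=\frac{\tau^2}{1+s\tau^2}.$$

**Theorem 3 (Effects that resemble residuals).** *Suppose that Conditions 1–3 hold for $F(m)=\pi m$, so that $\mu^2$ is given by (6). Then all conclusions of Theorem 1 hold for $\mathcal R_\tau$, with weights $a_k=n_k$. If $D=o(n)$, the lower bounds remain true when $\Sigma$ is known.*

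Suppose that $D\ge n$, $\log p=o(n)$, Condition 1 holds, and
$$\frac{\tau^2}{1+s\tau^2}=(\lambda+o(1))\,\frac{\sqrt{12}\,(\sqrt{\log p}+\sqrt{\log s})}{n^{3/2}}\tag{8}$$
for a constant $\lambda>0$. Then $\sqrt r=\lambda(1+\sqrt\zeta)$. Exact selection is therefore possible if $\lambda>1$ and impossible if $\lambda<1$. There are two extreme regimes.

- If $s\tau^2\to0$, the critical effect size is $\tau=12^{1/4}(\sqrt{\log p}+\sqrt{\log s})^{1/2}\,n^{-3/4}$. When $p$ is polynomial in $n$, this is far below the error $n^{-1/2}$ with which least squares estimates a coefficient function.
- If $s\tau^2\to\infty$, the critical number of active predictors solves $s=n^{3/2}/\{\sqrt{12}(\sqrt{\log p}+\sqrt{\log s})\}$.

The boundary is the same for every $D\ge n$. A known covariance gives a very different answer. The whitened columns are then independent $N(0,I+\tau^2X_SX_S^T)$ given $X$, and this matrix almost surely determines $S$. Hence, for fixed $n$, $p$ and $\tau>0$, the risk with known covariance tends to zero as $D\to\infty$.

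In the minimax sense, then, an estimated covariance matches the true one when $D=o(n)$, as the simulations of Chen et al. (2016) suggest, but not on fine grids. The next result shows that this failure persists under a standard assumption on the eigenvalues $\sigma_1(\Sigma)\ge\sigma_2(\Sigma)\ge\cdots$.

**Theorem 4 (Polynomially decaying eigenvalues).** *In the setting of Theorem 3, let $D\ge n$, $\nu>2$ and $\varepsilon>0$. There is a constant $\kappa$ with the following property. If the supremum defining $\mathcal R_\tau$ is restricted to covariances with*
$$\kappa^{-1}k^{-\nu}\le\sigma_k(\Sigma)\le\kappa k^{-\nu}\qquad(k\le D),$$
*then the restricted risk is at least $p^{\phi(\zeta,r)-\varepsilon}$ for large $n$. If $\sqrt r<1+\sqrt\zeta$, then $\kappa$ can be chosen so that the lower limit of this risk is also at least one.*

## 5 Discussion

For diffuse effects, learning the covariance has an explicit cost: the $k$th whitened coordinate is worth $n-k+1$ curves. This determines the selection boundary and the optimal way to combine truncation levels. For effects that resemble residuals, it leaves a polynomial improvement over root-$n$ selection.

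The results have several limits. They assume independent Gaussian predictors, and the sharp boundary for correlated predictors is not treated. Profiles are measured against $\Sigma_j$, so a large effect can mask a small effect of similar shape; removing selected predictors and whitening again may help in that case. We prove adaptation to all envelopes only when $(\log n)^2=o(\log p)$. Finally, the statements are asymptotic and concern the expected number of errors. We have not studied finite-sample power.

## Supporting information

### S.1 Conventions

Call an event *negligible* if its probability is $O(p^{-A})$ for every constant $A$. Put $\ell=\lceil\log p/\sqrt{n\pi_*}\rceil$. Since $2\mu^2\le n(n\pi_*)^2$, Conditions 1–3 give
$$\ell/\log p\to\infty,\qquad \ell\,n\pi_*=o(\log p),\qquad \ell=o(n).\tag{S1}$$
A union of polynomially many (in $p$) events of probability $e^{-c\ell}$ or $e^{-cn}$ is therefore negligible.

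We use three standard facts.

**(F1)** Let $Z_k$ be independent standard normal variables and $w_k\ge0$. The sum $\sum_kw_k(Z_k^2-1)$ exceeds $2|w|\sqrt\xi+2|w|_\infty\xi$ with probability at most $e^{-\xi}$. It falls below $-2|w|\sqrt\xi$ with probability at most $e^{-\xi}$ (Laurent & Massart, 2000, Lemma 1). The proof of the upper tail uses only independence and the bound $-u-\frac12\log(1-2u)$ on the cumulant function of each $Z_k^2-1$.

**(F2)** The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie in $\sqrt N\pm(\sqrt m+t)$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). If $G$ is standard Gaussian with $2n$ columns, Chevet's inequality and Gaussian concentration give $\|\mathrm{diag}(w)G\|=O(|w|+|w|_\infty\sqrt n)$ except with probability $e^{-n}$.

**(F3)** An $N\times m$ matrix whose entries are independent standard normal variables or uniform signs has norm at most $\sqrt N+A_0(\sqrt m+t)$ except with probability $2e^{-t^2}$, where $A_0$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1).

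### S.2 The distribution of the statistics

Fix $j$. We have $Y=x_j\beta_j^T+E_j$, where the rows of $E_j$ are independent $N(0,\Sigma_j)$ and independent of $x_j$. Write $\Sigma_j=L_jL_j^T$ with $L_j$ lower triangular, and put $\eta=L_j^{-1}\beta_j$. Replacing $Y$ by $YL_j^{-T}$ changes none of the $P_k$. So we may assume that
$$y_k=\eta_kx_j+e_k,\qquad M_j(m)=\sum_{k\le m}\eta_k^2,$$
with independent $e_k\sim N(0,I_n)$.

The conditional variance of an entry of $x_j$, given the first $k-1$ responses, is $1/\{1+M_j(k-1)\}$. Hence
$$\{1+M_j(k-1)\}\,W_{jk}\sim\chi^2_{n_k}\qquad(k\le d).\tag{S2}$$
Given $x_j,y_1,\dots,y_{k-1}$, we have $P_ky_k\sim N(\eta_kP_kx_j,P_k)$. Splitting this vector along $P_kx_j$ shows that $U_{jk}$ has the conditional law of $U$ in the next lemma, with $N=n_k$ and $\delta=\eta_k^2W_{jk}$.

**Lemma 1.** *Let $N\ge2$, and let $Z\sim N(\sqrt\delta,1)$ and $\chi^2\sim\chi^2_{N-1}$ be independent. Put $V=\log(1+Z^2/\chi^2)$ and $U=(N-\frac32)\{V-\psi(\frac N2)+\psi(\frac{N-1}2)\}$.*

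*(a) If $\delta=0$, then $\log Ee^{uU}\le-u-\frac12\log(1-2u)$ for all $u<\frac12$.*

*(b) For all $\delta\ge0$ and $u\ge0$, $\log Ee^{-uU}\le u^2$.*

*(c) For every $\varepsilon\in(0,1)$ there is $\varepsilon_0>0$ such that, if $\delta\ge\delta_0\ge0$ and $u$, $\delta_0/N$ and $1/N$ all lie in $[0,\varepsilon_0]$, then*
$$\log Ee^{-uU}\le u^2-(1-\varepsilon)u\delta_0.$$

*Proof.* Put $b=(N-1)/2$. If $\delta=0$, then $e^{-V}\sim\mathrm{Beta}(b,\frac12)$ and $EU=0$. Malmsten's formula for $\log\Gamma$ gives, for $w<b$,
$$\log Ee^{w(V-EV)}=\int_0^\infty(e^{wt}-1-wt)\,\frac{e^{-bt}}{t(1+e^{-t/2})}\,dt.$$
The first factor is nonnegative, and $1+e^{-t/2}\ge2e^{-t/4}$. For $w=2u(b-\frac14)=u(N-\frac32)$, the integral is therefore at most
$$\int_0^\infty(e^{wt}-1-wt)\,\frac{e^{-(b-1/4)t}}{2t}\,dt=-u-\tfrac12\log(1-2u).$$
This proves (a).

For general $\delta$, let $J\sim\mathrm{Poisson}(\delta/2)$. Given $J$, we may take $e^{-V}\sim\mathrm{Beta}(b,\frac12+J)$. The formula for beta moments and part (a) yield
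$$Ee^{-uU}\le e^{u^2}\,E\prod_{0\le i<J}\Big(1+\frac{u(2N-3)}{N+2i}\Big)^{-1}.$$
This proves (b).

For (c), put $m=\lceil\varepsilon N/8\rceil$. The product decreases in $J$, and $J$ stochastically dominates a binomial variable with $m$ trials and success probability $1-e^{-\delta_0/(2m)}$. Each of the first $m$ factors is at most $q=\{1+u(2N-3)/(N+2m)\}^{-1}$. The expected product is therefore at most
$$\exp\{-m(1-q)(1-e^{-\delta_0/(2m)})\}.$$
For small $\varepsilon_0$ we have $1-q\ge2u(1-\varepsilon/2)$ and $m(1-e^{-\delta_0/(2m)})\ge(1-\varepsilon/2)\delta_0/2$. This proves (c). ∎

If $\beta_j=0$, the conditional law of $U_{jk}$ does not depend on the past, so the $U_{jk}$ are independent. Lemma 1(a) and (F1) then give (5).

**Lemma 2.** *Assume Conditions 1–3 and put $a_k=n_k\pi_k$. Let $a'\ge a$ coordinatewise, with $|a'|=(1+o(1))|a|$ and $|a'|_\infty\to0$. Let $\xi=(t^2+o(1))\log p$ with $0<t<\sqrt r$, and fix $\varepsilon\in(0,1)$. Uniformly over parameters with*
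$$M_j(m)\ge(1-\varepsilon)F(m)-\ell\pi_*\qquad(m\le d),$$
*we have*
$$P\{T_j(a')\le2|a'|\sqrt\xi+2|a'|_\infty\xi\}\le p^{-(\sqrt r-t)^2+6r\varepsilon+o(1)}.$$

*Proof.* Let $\bar F=\sum_k\pi_k$. Then $\max_mF(m)\le\bar F\le n\pi_*\to0$. Define $\tilde\eta_k^2\in[0,\eta_k^2]$ by
$$\sum_{k\le m}\tilde\eta_k^2=\min\{M_j(m),\bar F\}.$$
Summation by parts, (3) and (S1) give
$$\sum_kc_k\tilde\eta_k^2\ge2(1-\varepsilon)\mu^2-c_1\ell\pi_*=2(1-\varepsilon)\mu^2-o(\log p).$$
The terms with $n_k\le\ell$ contribute at most $\ell|a|_\infty\bar F=o(\log p)$.

Put $\delta_k=(1-\varepsilon)n_k\tilde\eta_k^2$ if $n_k>\ell$, and $\delta_k=0$ otherwise. Then $\delta_k/n_k\le\bar F\to0$, and
$$\sum_ka'_k\delta_k\ge\{4r(1-\varepsilon)^2-o(1)\}\log p.$$

If $\delta_k>0$, then $M_j(k-1)<\bar F$. By (S2), the event $\mathcal E$ that $\eta_k^2W_{jk}\ge\delta_k$ for all $k$ therefore has negligible complement. The $k$th of these inequalities is determined by $x_j,y_1,\dots,y_{k-1}$. Applying Lemma 1(b) and (c) successively, for a fixed $u\in(0,\frac12]$, gives
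$$E\big[e^{-uT_j(a')}\mathbf 1_{\mathcal E}\big]\le\exp\Big\{u^2|a'|^2-(1-\varepsilon)u\sum_ka'_k\delta_k\Big\}.$$

Now $|a'|^2=(4r+o(1))\log p$, and the threshold equals $(4t\sqrt r+o(1))\log p$. Markov's inequality bounds the probability on $\mathcal E$ by $p$ raised to the power
$$4ut\sqrt r+4ru^2-4ru(1-\varepsilon)^3+o(1).$$
Take $u=(1-t/\sqrt r)/2$ and use $(1-\varepsilon)^3\ge1-3\varepsilon$. ∎

### S.3 Reduction to a sequence model

All lower bounds use priors of the following form. Fix $\omega\in(0,1)$, numbers $\gamma_k\ge0$, a set $\mathcal G\subset\{1,\dots,D\}$, and positive semidefinite matrices $H_k$ of order $k-1$. The three ingredients below are drawn independently.

- With probability $\omega$, the set $S$ is uniform among sets of size $s-1$. Otherwise it is uniform among sets of size $s$.
- The variables $g_{jk}$ are independent. They are standard normal for $k\in\mathcal G$ and uniform signs otherwise.
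- The matrix $C$ is strictly lower triangular, with independent rows $C_k\sim N(0,H_k)$.

Put $\theta_{jk}=\mathbf 1\{j\in S\}\sqrt{\gamma_k}\,g_{jk}$, and let $\Theta$ be the $p\times D$ matrix of these entries. Set
$$L=(I-C)^{-1},\qquad\Sigma=LL^T,\qquad\beta_j=L\theta_j.$$
Writing $Y_{<k}$ for the first $k-1$ columns of $Y$, we obtain
$$y_k=Y_{<k}C_k+\sum_lx_l\theta_{lk}+e_k,\qquad e_k\sim N(0,I_n)\text{ independent}.\tag{S3}$$

For a set $S_0$ of size $s-1$ and $j\notin S_0$, define
$$\Omega_k=I+Y_{<k}H_kY_{<k}^T+\mathbf 1\{k\in\mathcal G\}\,\gamma_kX_{S_0}X_{S_0}^T,\qquad Q_k=x_j^T\Omega_k^{-1}x_j.$$
Let $\mathbb P_0$ and $\mathbb P_1$ be the laws given $S=S_0$ and $S=S_0\cup\{j\}$. By symmetry, the law of $(Q_k)$ under each does not depend on $(S_0,j)$.

**Lemma 3.** *Assume Condition 1. Suppose that there are numbers $N_k>0$ such that $Q_k\le N_k$ for all $k\le D$, outside an event that is negligible under both $\mathbb P_0$ and $\mathbb P_1$. Put $\alpha_k=\gamma_kN_k$, and suppose that*
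$$\max_k\alpha_k\to0,\qquad 0<\liminf\frac{\sum_k\alpha_k^2}{4\log p}\le\limsup\frac{\sum_k\alpha_k^2}{4\log p}\le r'.$$
*Then every selector has Bayes risk at least $p^{\phi(\zeta,r')+o(1)}$. If $r'<1-\zeta$, its Bayes risk is at least $(1-\omega-o(1))s$.*

*Proof.* Since $\phi$ is nonincreasing in its second argument, we may pass to subsequences and assume that $\sum_k\alpha_k^2=(4r'+o(1))\log p$.

Count only false selections when $|S|=s-1$, and only omissions when $|S|=s$. The Bayes risk is then at least the average over pairs $(S_0,j)$ of
$$\omega(p-s+1)\,\mathbb P_0(j\in\hat S)+(1-\omega)s\,\mathbb P_1(j\notin\hat S).\tag{S4}$$

Fix a pair. Condition on $X$, on $\theta_j$, and on the $\theta_{lk}$ with $l\in S_0$ and $k\notin\mathcal G$. Integrating out the remaining variables in (S3) gives
$$y_k\mid Y_{<k}\sim N(m_k+x_j\theta_{jk},\ \Omega_k),\qquad m_k=\mathbf 1\{k\notin\mathcal G\}\sum_{l\in S_0}x_l\theta_{lk}.$$

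Suppose instead that we observe only $h_k=\sqrt{N_k}\,\theta_{jk}+z_k$, with independent standard normal $z_k$. We can draw $X$ and the $m_k$ ourselves, and then generate successively
$$y_k=m_k+\frac{x_jh_k}{\sqrt{N_k}}+N\Big(0,\ \Omega_k-\frac{x_jx_j^T}{N_k}\Big).$$
The last covariance matrix is positive semidefinite exactly when $Q_k\le N_k$. As long as this holds, the generated column has the correct conditional law. Hence every test based on $(X,Y)$ yields a randomized test based on $h$ whose error probabilities differ by a negligible amount.

Let $\mathcal L$ be the likelihood ratio of $h$. By the Neyman–Pearson lemma, (S4) is at least
$$\mathbb E_0\min\{\omega(p-s+1),\ (1-\omega)s\mathcal L\},\tag{S5}$$
up to a term that is $O(p^{-A})$ for every $A$.

The ratio $\mathcal L$ is a product of independent factors. The $k$th factor is
$$(1+\alpha_k)^{-1/2}\exp\Big\{\frac{\alpha_kh_k^2}{2(1+\alpha_k)}\Big\}\quad(k\in\mathcal G),\qquad e^{-\alpha_k/2}\cosh(\sqrt{\alpha_k}\,h_k)\quad(k\notin\mathcal G).$$
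In both cases, Taylor expansion shows that the logarithm of its $z$th null moment is $z(z-1)\alpha_k^2/4+O(\alpha_k^3)$ for each fixed real $z$. Thus
$$\mathbb E_0\mathcal L^z=p^{z(z-1)r'+o(1)}.$$

The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives, for $b>0$,
$$\mathbb P_0(\mathcal L>p^b)\ge p^{-(b+r')^2/(4r')+o(1)}.$$
For $b>1-\zeta$, the minimum in (S5) equals its first argument on this event. Letting $b\downarrow1-\zeta$ bounds (S5) below by $p^{1-(1-\zeta+r')^2/(4r')+o(1)}$. This exponent equals $\phi(\zeta,r')$ when $r'\ge1-\zeta$.

If $r'<1-\zeta$, choose $b\in(r',1-\zeta)$. For small $z>0$,
$$\mathbb P_1(\mathcal L>p^b)\le p^{-zb}\,\mathbb E_0\mathcal L^{1+z}\to0.$$
So (S5) is at least $(1-\omega)s\,\mathbb P_1(\mathcal L\le p^b)=(1-\omega-o(1))s$. ∎

The next lemma shows that the unknown matrix $C$ removes $k-1$ degrees of freedom from the $k$th coordinate.

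**Lemma 4.** *Assume Conditions 1–3 and $n\max_k\gamma_k/(1+s\gamma_k)\to0$. Fix $\varepsilon\in(0,1)$ and numbers $w_k>0$. Put $\rho_k=(1-\varepsilon)(1+s\gamma_k)$ for $k\in\mathcal G$, and $\rho_k=1$ otherwise. There are matrices $H_k=v_kI$ such that, outside a negligible event under $\mathbb P_0$ and $\mathbb P_1$,*
$$Q_k\le\frac{(1+\varepsilon)\max(n_k,\ell)}{\rho_k}+w_k\quad(k\le d),\qquad Q_k\le w_k\quad(n<k\le D).$$

*Proof.* By (F2), outside a negligible event, the least eigenvalue of $X_{S_0}X_{S_0}^T$ is at least
$$(\sqrt{s-1}-2\sqrt n)_+^2\ge(1-\varepsilon/2)s-O(n).$$
The assumption on $\gamma_k$ then gives
$$I+\gamma_kX_{S_0}X_{S_0}^T\succeq(1-\varepsilon)(1+s\gamma_k)I\tag{S6}$$
for all $k$. Consequently
$$Q_k\le x_j^T(\rho_kI+v_kY_{<k}Y_{<k}^T)^{-1}x_j.$$

As $v_k\to\infty$, the right side decreases to $|P_kx_j|^2/\rho_k$. The law of $(X,Y_{<k})$ depends only on the earlier $v$'s. We can therefore choose $v_2,v_3,\dots$ in turn so that the right side is within $w_k$ of its limit, except with probability $2^{-k}e^{-n}$ under each law.

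For $k>n$, $P_k=0$ almost surely. For $k\le d$, (S2) holds at every parameter value, so $|P_kx_j|^2\le(1+\varepsilon)\max(n_k,\ell)$ outside a negligible event. ∎

### S.4 Proof of Theorem 1

*Upper bound.* The empty selector gives $\mathcal R\le s$. Write $\phi=\phi(\zeta,r)$ and take $\xi=(1-\phi)\log p$. By (5), the expected number of false selections is at most $p^\phi$.

If $r\le1-\zeta$, the number of omissions is at most $s=p^{\phi+o(1)}$. If $r>1-\zeta$, then $t=\sqrt{1-\phi}=(r+1-\zeta)/(2\sqrt r)<\sqrt r$. Lemma 2, with arbitrarily small $\varepsilon$, bounds the expected number of omissions by
$$s\,p^{-(\sqrt r-t)^2+o(1)}=p^{\phi+o(1)}.$$

With $\xi=\log(p\log p)$ and $r>1$, the same argument bounds the risk by $1/\log p+p^{\zeta-(\sqrt r-1)^2+o(1)}$. This tends to zero when $\sqrt r>1+\sqrt\zeta$.

*Lower bound.* By Condition 4, we can fix a small $\varepsilon>0$ such that $\pi_k'=(1+\varepsilon)\pi_k$ satisfies $\limsup s\max_k\pi'_k<1$. Put
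$$\gamma_k=\frac{\pi_k'}{1-s\pi_k'}\quad(k\le d),\qquad\gamma_k=0\quad(k>d),\qquad\mathcal G=\{k\le d:\ k>\ell,\ n_k>\ell\}.$$
Then $\gamma_k/(1+s\gamma_k)=\pi_k'$ and $\gamma_k=O(\pi_*)$.

Apply Lemma 4 with $\sum_k\gamma_kw_k\le1/n$, and let $N_k$ be the resulting bounds. For $k\in\mathcal G$,
$$\alpha_k=(1+O(\varepsilon))\,n_k\pi_k+\gamma_kw_k.$$
There are at most $2\ell$ other indices $k\le d$, and each has $\alpha_k=O(n\pi_*+1/n)$. By (S1) they contribute $o(\log p)$ to $\sum_k\alpha_k^2$. Also $\alpha_k\ge n_k\pi_k$ for all $k\le d$. Lemma 3 therefore applies with $r'=(1+O(\varepsilon))r$.

It remains to check that the prior is concentrated on $\mathcal P(s,F)$. Profiles are invariant under lower triangular transformations, so we may compute them with $\Sigma=I$ and $\beta_j=\theta_j$. Let $G=(g_{jk})_{j\in S,\,k\le d}$. By (F3), $\|G\|^2\le(1+\varepsilon/8)s+O(n)$ outside a negligible event. On the first $d$ coordinates it follows that
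$$I+\sum_l\theta_l\theta_l^T\preceq\mathrm{diag}(1+\|G\|^2\gamma_k)\preceq(1+\varepsilon/4)\,\mathrm{diag}(1+s\gamma_k).$$
Hence, for $j\in S$ and $m\le d$,
$$M_j(m)\ge\frac1{1+\varepsilon/4}\sum_{k\le m}\frac{\gamma_k}{1+s\gamma_k}\,g_{jk}^2.\tag{S7}$$

Put $\Pi_m=\sum_{k\le m}\pi_k$. If $k\in\mathcal G$, each of the $\ell$ indices $l$ immediately before $k$ has $c_l\ge c_k$ and $n_l\le2n_k$, so $\pi_l\ge\pi_k/4$. Thus $\pi_k\le4\Pi_m/\ell$ for all $m\ge k$, and
$$\sum_{k\le m,\ k\in\mathcal G}\pi_k^2\le4\Pi_m^2/\ell.$$
Since $g_{jk}^2=1$ for $k\notin\mathcal G$, (F1) gives
$$P\Big\{\sum_{k\le m}\pi_kg_{jk}^2<(1-\varepsilon/4)\Pi_m\Big\}\le e^{-\varepsilon^2\ell/256}.$$
Take a union bound over $j$ and $m$. Outside a negligible event, (S7) yields
$$M_j(m)\ge\frac{(1+\varepsilon)(1-\varepsilon/4)}{1+\varepsilon/4}\,\Pi_m\ge F(m).$$

The loss is at most $p$, so $\mathcal R(s,F)$ is at least the Bayes risk minus $O(p^{-A})$ for every $A$. Letting $\varepsilon$ and $\omega$ tend to zero proves the lower bounds.

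Finally, $\phi<0$ exactly when $\sqrt r>1+\sqrt\zeta$. If $\sqrt r<1+\sqrt\zeta$, then either $\zeta>0$ and $\phi>0$, or $\zeta=0$ and $r<1$. In both cases $\liminf\mathcal R\ge1$. ∎

### S.5 Proof of Theorem 2

A nonincreasing sequence with $I+1$ possible values is determined by how often it takes each of the first $I$ values. Hence
$$\log|\mathcal A_*|\le I\log(n+1)=O(\log n\sqrt{\log p})=o(\log p).$$

Given $F$, round $c_k/c_1$ up to the nearest allowed value $q_k$, and put $a_k'=c_1q_k/n_k$. This is a multiple of an element of $\mathcal A_*$. Since $c_1=na_1$,
$$a_k\le a_k'\le(1+\varepsilon_n)a_k+\frac{a_1}{n\,n_k}.$$
Thus $|a'|=(1+o(1))|a|$ and $|a'|_\infty\to0$. By (5) and Lemma 2 with $t=1$, the risk is at most
$$1/\log p+p^{\zeta-(\sqrt r-1)^2+o(1)}\to0.\qquad∎$$

### S.6 Proof of Theorem 3

*Upper bound.* Under (7), the whitened coefficients are $\tau g_{jk}$ with independent standard normal $g_{jk}$. The derivation of (S7) uses only $|S|\le s$ and $n\gamma_k/(1+s\gamma_k)\to0$, so it applies with $\gamma_k=\tau^2$. Together with (F1), it gives
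$$M_j(m)\ge(1-\varepsilon)\pi m\qquad(j\in S,\ \ell\le m\le d)$$
outside a negligible event. The hypothesis of Lemma 2 is trivial for $m<\ell$. Conditioning on $B$, we obtain the upper bounds exactly as in Section S.4.

*Lower bound.* Take $\gamma_k=\tau^2$ for all $k$, and let $\mathcal G=\{1,\dots,D\}$. Given $C$, the prior of Section S.3 is exactly (7). Lemma 4, with $\tau^2\sum_kw_k\le1/n$, gives
$$\alpha_k=(1+O(\varepsilon))\,\pi\max(n_k,\ell)+\tau^2w_k\quad(k\le d),\qquad\alpha_k=\tau^2w_k\quad(k>n).$$
By (S1), Lemma 3 applies with $r'=(1+O(\varepsilon))r$. Let $\varepsilon$ and $\omega$ tend to zero.

If $D=o(n)$, take $H_k=0$ instead, so that $\Sigma=I$ is known. By (S6),
$$Q_k\le\frac{(1+O(\varepsilon))\,n}{1+s\tau^2}$$
outside a negligible event. Since $n_k\sim n$ uniformly in $k\le D$, Lemma 3 again applies with $r'=(1+O(\varepsilon))r$. Any other known $\Sigma$ reduces to $I$ by whitening. ∎

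### S.7 Proof of Theorem 4

Keep $\gamma_k=\tau^2$ and $\mathcal G=\{1,\dots,D\}$. We replace the matrices $H_k$ of Lemma 4 by a more moderate choice. All bounds below hold outside negligible events. Constants may depend on $\nu$ and on a small fixed $\delta>0$.

*The prior.* Put $v=32/\delta^3$ and $m_0=\min(D,2n)$. Divide $\{1,\dots,m_0\}$ into consecutive blocks of length $\lceil\delta n\rceil$, the last possibly shorter. The number of blocks is bounded. Define recursively
$$K_i=1+4\sum_{i'<i}\sqrt{v_{i'}},\qquad v_i=vK_i^2,$$
and let $K_*$ be the value of $K_i$ one step after the last block.

For $k$ in block $i$, give $C_k$ independent $N(0,v_i/n)$ entries in the positions belonging to earlier blocks, and zeros elsewhere. For $k>2n$, give $C_k$ independent $N(0,vK_*^2k/n^2)$ entries in the first $2n$ positions, and zeros elsewhere.

By (F2), the rows of $C$ in block $i$ form a matrix of norm at most $4\sqrt{v_i}$. So the leading part of $I-C$ before block $i$ has norm at most $K_i$, and $A=(I-C)[m_0]$ has norm at most $K_*$. The inverse of $A$ also has bounded norm, because $C[m_0]$ is nilpotent of bounded order.

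*Bounds on $Q_k$.* Put $Z=Y(I-C)^T$, whose columns are $X\Theta_{\cdot k}+e_k$. Let $Z_{\le m}$ denote its first $m$ columns. If $k\le m_0$ and the earlier blocks contain $b$ indices, the norm bounds above give
$$Y_{<k}H_kY_{<k}^T\succeq\frac vn\,Z_{\le b}Z_{\le b}^T.$$
For $k>2n$ they give
$$Y_{<k}H_kY_{<k}^T\succeq\frac{vk}{n^2}\,Z_{\le2n}Z_{\le2n}^T.$$

Put $\rho=(1-\delta)(1+s\tau^2)$. As in (S6), we have $I+\tau^2X_{S_0}X_{S_0}^T\succeq\rho I$ and $(I+\Theta^T\Theta)[m_0]\succeq\rho I$. Given $\Theta$, the rows of $Z$ are independent $N(0,I+\Theta^T\Theta)$. Hence, for $m\le m_0$,
$$Z_{\le m}Z_{\le m}^T\succeq\rho\,\Xi\Xi^T,$$
where $\Xi$ is an $n\times m$ standard Gaussian matrix with the same column span as the first $m$ columns of $Y$.

For $k\le m_0$, take $m=\min\{b,\lfloor(1-\delta)n\rfloor\}$. By (F2), $\Xi\Xi^T\succeq(\delta^2n/16)(I-P_{m+1})$. Using (S2) and $|x_j|^2\le2n$, we obtain
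$$\rho Q_k\le|P_{m+1}x_j|^2+\frac{16|x_j|^2}{v\delta^2}\le n-m+2\delta n\le(n_k)_++4\delta n.$$
For $k>2n$, take $m=2n$. Then (F2) gives $\Xi\Xi^T\succeq(n/10)I$, so
$$\rho Q_k\le\frac{20n^2}{vk}.$$

With these bounds as $\rho N_k$, we have $\max_k\alpha_k=O(n\pi)\to0$ and
$$\sum_k\alpha_k^2=(1+O(\delta))\,\pi^2n^3/3.$$
By (6), Lemma 3 applies with $r'=(1+O(\delta))r$.

*The eigenvalues.* Multiply every curve by the known matrix $\Psi=\mathrm{diag}(k^{-\nu/2})$. This is a bijection of the data, it preserves (7), and it replaces $L$ by $\Psi L$.

Write $\Psi=\mathrm{diag}(\Psi_1,\Psi_2)$, with $\Psi_1$ of order $m_0$, and let $C_*$ be the lower left block of $C$. The second block is absent if $D\le2n$. Then
$$\Psi L=\begin{pmatrix}I&0\\ \Psi_2C_*\Psi_1^{-1}&I\end{pmatrix}\Psi\begin{pmatrix}A^{-1}&0\\0&I\end{pmatrix}.$$
The entries in row $k$ of $\Psi_2C_*$ have variance $vK_*^2k^{1-\nu}/n^2$. Since $\nu>2$, (F2) gives $\|\Psi_2C_*\|=O(n^{-\nu/2})$, while $\|\Psi_1^{-1}\|\le(2n)^{\nu/2}$.

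Both outer factors therefore have bounded norms and bounded inverses. The $k$th eigenvalue of $\Psi LL^T\Psi$ thus lies between $\kappa^{-1}k^{-\nu}$ and $\kappa k^{-\nu}$ for all $k\le D$, where $\kappa$ depends only on $\delta$ and $\nu$.

The prior gives negligible probability to covariances outside this class. The restricted risk is therefore at least the Bayes risk in Lemma 3, minus a term smaller than every power of $p^{-1}$. Choosing $\delta$ small, and then letting $\omega$ tend to zero, proves both assertions. ∎
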